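# Counting Riddles:

Claude

*Autonomous unpublished manuscript*

# How Goodman's Example Determines the Number of Mind Changes in Statistical Learning

## Abstract

Steel showed that VC dimension and the optimal number of mind changes agree in a special family of inductive problems that includes Goodman's riddle. He also observed that VC dimension depends on how the data are coded. In this essay, I determine the relationship for arbitrary sets of hypotheses, when the data are noisy random samples from a known distribution. Call the number of independent copies of Goodman's riddle that a set of hypotheses contains its *Goodman dimension*. I show that the truth can always be located, to any desired precision, by a reliable method that with high probability changes its mind at most that many times. No smaller bound follows from the finite patterns in the set. When the sample size is fixed independently of the distribution, there is an exact formula for each individual set: its list replicability number is its Goodman dimension plus one. Finally, in any compact problem, the least VC dimension attainable in any language either equals the optimal number of mind changes or exceeds it by one.

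## 1. Introduction

Goodman (1946) confronted theories of induction with a family of hypotheses that differ only about the date at which a color switch occurs. Two mathematical theories offer to measure the difficulty of choosing among such alternatives. Statistical learning theory uses Vapnik-Chervonenkis (VC) dimension, which governs how many observations accurate prediction requires. Formal learning theory counts the retractions, or mind changes, that can be forced on a method that converges to the truth (Schulte 1999; Kelly 2004).

Steel (2009) found that the two measures agree in what he called strongly VC ordered problems. In these problems, error-free data arrive in a fixed order, and VC dimension is adapted to that setting by considering only the next few observations. His result raises two questions. First, what do the measures have to do with one another in general, when the hypotheses are arbitrary, the data are random and noisy, and VC dimension has its usual meaning? Secondly, how can VC dimension reflect anything about inductive difficulty, given that it changes when the data are recoded?

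I answer both questions for an inquirer who knows the distribution from which objects are sampled. The answer to the first is that Goodman's riddle is the only source of unavoidable mind changes. If locating the truth to arbitrary precision requires $k$ mind changes, then the hypotheses contain $k$ independent copies of the riddle. Conversely, $k$ copies are enough to produce a problem that requires $k$ mind changes. The number of copies never exceeds the VC dimension, though it can be far smaller. The answer to the second question is that the number of mind changes is, to within one, the minimum of VC dimension over all languages.

## 2. Riddles and Dimensions

Let $X$ be a set of objects. A *hypothesis* assigns each object a color, 1 or 0. A nonempty set $H$ of hypotheses *shatters* a finite set of objects if it colors them in every possible way. The *VC dimension* $\mathrm{VC}(H)$ is the supremum of the sizes of the shattered sets.

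A finite version of Goodman's riddle consists of $N$ objects in a row, together with a hypothesis for each place at which the 1s might stop. Several riddles are independent if their switch points can be chosen separately. Write $[N]$ for $\{1,\dots,N\}$.

> **Riddle:** A family of hypotheses $h_t$, indexed by $t\in[N]^n$, is an *$(n,N)$-riddle* if there are objects $x_{i,s}$, for $i\in[n]$ and $s\in[N]$, such that $h_t(x_{i,s})=1$ exactly when $s\le t_i$.

> **Goodman Dimension:** $\mathrm G(H)$ is the supremum of those $n$ such that $H$ contains an $(n,N)$-riddle for every $N$.

A single hypothesis counts as a $(0,N)$-riddle. The configuration itself is known in model theory. It is the one-formula version of Shelah's independent orders (1990, III.7), which underlie the op-dimension of Guingona and Hill (2015).

An $(n,2)$-riddle shatters $n$ objects, so $\mathrm G(H)\le\mathrm{VC}(H)$. A set that shatters $nN$ objects contains an $(n,N)$-riddle, so one dimension is finite just in case the other is. Three examples show how they compare.

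In Steel's generalized Goodman's riddle, the objects are dates, and the hypotheses allow at most $k$ switches from a given initial color. The VC dimension is $k$. So is the Goodman dimension: divide the dates into $k$ consecutive blocks, allow one switch in each, and read every second block backwards.

In curve fitting, the objects are points of the plane, and a hypothesis assigns 1 to the points on or below the graph of a polynomial of degree less than $k$. Again both dimensions are $k$, with $k$ vertical lines supplying the rows.

In what Steel calls Scheffler's riddle, the hypotheses assign 1 to all but at most $k$ of infinitely many objects. Here the VC dimension is $k$ but the Goodman dimension is zero, since a $(1,N)$-riddle includes a hypothesis with $N-1$ exceptions.

## 3. Reliability and Efficiency with Random Data

A *problem* $(H,\mu)$ consists of a probability distribution $\mu$ on $X$ and a set $H$ of measurable hypotheses, one of which is true. Objects are drawn independently from $\mu$. Each is reported with its true color, except that the report is wrong, independently, with a fixed probability $\eta<1/2$. The case $\eta=0$ is allowed. The inquirer knows $\mu$, as when she designs the sampling procedure herself (cf. Benedek and Itai 1991). Steel points out that sampling assumptions cannot answer Goodman's skeptic, and I do not use them for that purpose.

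The *distance* $d(f,h)$ is the probability that $f$ and $h$ disagree about a random object. Hypotheses at distance zero are identified when $H$ is treated as a metric space. Since finite samples cannot in general single out one hypothesis from a continuum, I take the aim of inquiry to be locating the truth to a stated precision. A *question of precision $\varepsilon$* is a partition of $H$ into countably many *answers*, each of diameter at most $\varepsilon$.

A *method* responds to each finite sample, measurably and perhaps at random, by conjecturing an answer or suspending judgment. It is *reliable* if, whichever hypothesis is true, it eventually settles on the true answer with probability one. It *changes its mind* whenever it makes a conjecture different from its previous conjecture.

> **Mind Change Number:** $\mathrm{mc}(H,\mu)$ is the least $k$ with the following property. For all $\varepsilon,\delta>0$, some question of precision $\varepsilon$ has a reliable method that, whichever hypothesis is true, changes its mind at most $k$ times with probability at least $1-\delta$. If there is no such $k$, the number is infinite.

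The inquirer may choose the question because a perverse question can make almost any problem difficult. The number counts only those retractions that no choice of question avoids.

Consider the *continuous riddle* $R_k$. Its objects are the pairs $(i,u)$ with $i\in[k]$ and $u\in[0,1]$, sampled uniformly. For each $\theta\in[0,1]^k$, it has a hypothesis that assigns 1 to $(i,u)$ exactly when $u\le\theta_i$.

When $k=1$, one may ask which of several short intervals contains the switch point. If the switch point is the included endpoint of one interval, a reliable method must eventually conjecture that interval. It will then probably do the same if the switch point lies just inside the next interval, and in that case it must later retract. When $k=2$, the answers can be laid like bricks, so that at most three meet at a point. A theorem of Lebesgue says that no arrangement does better. In general:

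> **Proposition 1:** The VC dimension, Goodman dimension, and mind change number of $R_k$ all equal $k$.

The efficient method is a form of Ockham's razor. It arranges the answers in a fixed order, in such a way that every initial segment of the order is closed, and hence refutable if false. It waits for an initial sample, and thereafter conjectures the first answer that the data have not statistically excluded. Lemma 5 in the appendix gives the details. The connection between closed sets and statistical refutability is developed by Genin and Kelly (2017).

## 4. The General Result

Nothing in the definition of a problem mentions dates, switch points, or parameters. Nevertheless, the continuous riddle accounts for every case.

A *finite pattern* of $H$ is a matrix of colors obtained from finitely many of its hypotheses and finitely many objects, with repetitions allowed. Write $H'\preceq H$ if every finite pattern of $H'$ is a finite pattern of $H$. VC dimension and the other familiar combinatorial dimensions are determined by finite patterns and respect this ordering.

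> **Proposition 2:** For every set of hypotheses $H$:
>
> (a) $\mathrm{mc}(H,\mu)\le\mathrm G(H)$ for every distribution $\mu$, and
>
> (b) $\mathrm G(H)$ is the supremum of $\mathrm{mc}(H',\mu')$ over all problems with $H'\preceq H$.

Thus Goodman dimension is the best bound on mind changes that any such dimension can provide.

The proof of (a) turns on borderline cases. Roughly, a hypothesis is borderline for an object $x$ if it can be approximated both by hypotheses that color $x$ with 1 and by hypotheses that color it with 0. The central lemma says that, for almost every $x$, the borderline hypotheses have lower Goodman dimension than the whole set. The reason is that one can alternate between choosing hypotheses ever closer to the borderline and choosing objects ever more like $x$. Doing so adds a new row to any riddle that the borderline hypotheses contain.

Now the colors of finitely many well-chosen objects locate every hypothesis to the desired precision, apart from the borderline cases. Those cases form a problem of lower dimension, which can be treated in the same way. Each repetition costs one mind change.

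Part (b) ranges over other sets $H'$ because $H$ itself may contain only discrete riddles. If the objects are countably many dates, for instance, the inquirer can wait until she is confident about every date of appreciable probability. But how long she must wait depends on $\mu$, and statistical learning theory asks for sample sizes that do not. Once that requirement is imposed, there is an exact result for $H$ itself.

The result uses the notion of list replicability (Chase, Moran, and Yehudayoff 2023; Dixon et al. 2023), which counts the different conclusions that repetitions of a study may reach. Here it is adapted to a known distribution.

> **List Number:** $\mathrm L(H)$ is the least $\ell$ with the following property. For all $\varepsilon,\delta>0$, there is a sample size $m$ such that, for every $\mu$, some rule turns $m$ observations into a hypothesis and satisfies this condition: for each $h\in H$, there is a list of at most $\ell$ hypotheses, all within $\varepsilon$ of $h$, that contains the output with probability at least $1-\delta$ when $h$ is true.

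The rule may depend on $\mu$, use randomness, and output hypotheses outside $H$.

> **Proposition 3:** For every set of hypotheses $H$:
>
> (a) If $\mathrm G(H)=k$ is finite, then for all $\varepsilon,\delta>0$ there is an $m$ with the following property. For every $\mu$, there is a question of precision $\varepsilon$ for which Ockham's razor is reliable and makes conjectures from the $m$th observation on. Moreover, each $h\in H$ has a list of at most $k+1$ answers, whose members are all within $2\varepsilon$ of $h$. When $h$ is true, with probability at least $1-\delta$ the razor conjectures only answers on that list and never returns to one it has abandoned.
>
> (b) $\mathrm L(H)=\mathrm G(H)+1$, whether or not $\mathrm G(H)$ is finite.

A single method, then, meets the statistician's demand for accuracy by a fixed sample size and the formal learning theorist's demand for convergence with few retractions.

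Several earlier results bear on these propositions. Lovász and Szegedy (2010) showed that excluding a finite pattern makes the associated metric space compact and finite dimensional. Haussler's (1995) packing bound, combined with an argument of Szpilrajn (1937), bounds its topological dimension by the VC dimension. That route does not yield Goodman dimension: in Scheffler's riddle the worst-case packing exponent is $k$, while the Goodman dimension is zero. Dixon et al. (2023) found that estimating the biases of $k$ coins requires lists of exactly $k+1$ entries, which is the analogue of 3(b) for the single example $R_k$.

When $\mu$ is unknown, the situation is different. Finite lists are then possible only at finite Littlestone dimension, which is equivalent to $\mathrm G(H)=0$, and the lists must have at least $\mathrm{VC}(H)$ entries (Alon et al. 2022; Chase, Moran, and Yehudayoff 2023). For that model, Blondal et al. (2025) give a topological characterization over finite domains and a formula for extremal classes. Proposition 3 shows that, with $\mu$ known, one combinatorial formula covers every class.

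The sample size in 3(a) depends on $H$ only through $k$ and a number $N$ for which $H$ has no $(k+1,N)$-riddle. It comes from a compactness argument, and I have no explicit bound for it. If one settles for VC dimension, Szpilrajn's argument does supply such a bound.

> **Proposition 4:** If $\mathrm{VC}(H)=v$ is finite, then the conclusion of 3(a) holds with $v$ in place of $k$, and with $m$ polynomial in $1/\varepsilon$ and $\log(1/\delta)$ for fixed $v$ and $\eta$.

## 5. Invariance under Translation

To remove the dependence of VC dimension on language, Steel proposed choosing a coding that yields a maximal strong VC ordering. For random samples, I will show that an invariant is obtained by minimizing.

Call a problem *compact* if $H$ is compact under $d$. Every problem of finite VC dimension becomes compact when its limit hypotheses are added, and many problems of infinite VC dimension are compact too. A *translation* of a compact problem $(H,\mu)$ is a problem $(H',\mu')$ together with a one-to-one correspondence between the two metric spaces that is continuous in both directions. The two problems may concern entirely different objects.

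Continuity expresses the requirement that the two languages make the same information available. Given a large enough sample in one language, one can estimate the true hypothesis, translate the estimate, and so simulate a sample of any given size in the other, as accurately as one likes. As with Steel's recoding of single draws into pairs, the number of observations need not be preserved.

> **Proposition 5:** Let $(H,\mu)$ be a compact problem with mind change number $k$, possibly infinite. Then:
>
> (a) every translation has mind change number $k$ and VC dimension at least $k$, and
>
> (b) some translation has VC dimension at most $k+1$.

The least VC dimension over all languages is therefore $k$ or $k+1$. Both possibilities occur. The first holds for $R_k$. The second holds for a problem with just two hypotheses, which requires no mind changes but has positive VC dimension in every language. In particular, a compact problem can be solved with boundedly many mind changes if and only if there is a language in which its VC dimension is finite.

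The proof identifies the mind change number of a compact problem with its topological dimension, in the form studied by Ostrand (1965). Part (b) adapts the known embedding of $k$-dimensional compact spaces into products of $k+1$ tree-like spaces (Bowers 1985; Sternfeld 1993).

## 6. Conclusion

The agreement that Steel found has a general counterpart for noisy data and arbitrary hypotheses. VC dimension always bounds the number of unavoidable mind changes, and in a compact problem the bound is accurate to within one once the language is well chosen. In a given language, the best bound that finite patterns provide is the number of independent Goodman riddles. The main quantitative question left open is whether that optimal bound can always be achieved with a sample size polynomial in $1/\varepsilon$.

## Appendix

A *$\rho$-net* is a subset that comes within $\rho$ of every point. The proofs use four standard results.

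**(S1)** For all $n,N,q$, there is an $M$ such that every $q$-coloring of $[M]^n$ is constant on some box $T_1\times\dots\times T_n$ with each $|T_i|=N$ (the product Ramsey theorem; Graham, Rothschild, and Spencer 1990). Restricting an $(n,M)$-riddle to such a box gives an $(n,N)$-riddle.

**(S2)** If $\mathrm{VC}(H)\le v$, then for every $\mu$ and $0<\rho\le1$, the set $H$ has a $\rho$-net of size at most $P(\rho)=e(v+1)(2e/\rho)^v$ (Haussler 1995).

**(S3)** If a countable set of hypotheses has finite VC dimension, then for each $\varepsilon>0$ there is a finite set of objects such that any two of the hypotheses that agree on it are within $\varepsilon$. This is the uniform convergence theorem of Vapnik and Chervonenkis (1971), applied to the sets on which two hypotheses disagree.

**(S4)** If finitely many closed sets cover a $k$-dimensional cube and none meets two opposite faces, then some point lies in at least $k+1$ of them (Lebesgue's theorem; Hurewicz and Wallman 1941, Theorem IV 2).

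I also use the fact that the probabilities, under $f$ and under $h$, of any event concerning the first $m$ observations differ by at most $m\,d(f,h)$. To see this, use the same objects and the same reporting errors in both cases.

**Definition:** Work in the complete metric space of all measurable hypotheses. A family $(z_t)_{t\in[N]^n}$ is a *thick* $(n,N)$-riddle if each of the sets
$$X_{i,s}=\{x:\text{ for all }t,\ z_t(x)=1\text{ exactly when }s\le t_i\}$$
has positive measure. Let $\gamma(Z)$ be the supremum of those $n$ such that $Z$ contains a thick $(n,N)$-riddle for every $N$. Put $\gamma(\emptyset)=-1$.

**Lemma 1:** Taking closures does not change $\gamma$, and $\gamma(Z_1\cup\dots\cup Z_q)=\max_j\gamma(Z_j)$.

*Proof:* Given a thick riddle $(z_t)$ in the closure of $Z$, choose $f_t\in Z$ with $\sum_t d(f_t,z_t)$ smaller than every $\mu(X_{i,s})$. Then $(f_t)$ is a thick riddle.

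Given a thick riddle in a finite union, color each $t$ by a $j$ with $z_t\in Z_j$, and apply (S1). Some one $j$ serves for arbitrarily large $N$. •

**Definition:** Let $Z$ be compact and nonempty. Fix a sequence $D=(g_1,g_2,\dots)$ of hypotheses dense in $Z$. Let $W_j(x)$ be the set of objects to which each of $g_1,\dots,g_j$ gives the same color that it gives $x$. Call $x$ *typical* if $\mu(W_j(x))>0$ for all $j$. Almost every object is typical, since there are only countably many sets $W_j(x)$. The *borderline set* of $x$ is the compact set
$$B_x=\overline{\{g\in D:g(x)=0\}}\ \cap\ \overline{\{g\in D:g(x)=1\}}.$$

The next lemma is the main step. Its alternating construction is modeled on the double limit argument of Grothendieck (1952).

**Lemma 2:** If $x$ is typical and $\gamma(B_x)\ge n\ge0$, then $\gamma(Z)\ge n+1$.

*Proof:* Fix $N$, take $M$ from (S1) with $q=2$, and take a thick $(n,M)$-riddle in $B_x$. Its members divide $X$ into finitely many cells, according to the colors they assign. The sets $W_j(x)$ decrease and have positive measure, so some cell $Y$ meets every $W_j(x)$ in positive measure.

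Color each index by the value of the corresponding hypothesis on $Y$, and apply (S1). This gives a thick $(n,N)$-riddle $(z_t)$ in $B_x$, with sets $X_{i,s}$, whose members all take the same value $b$ on $Y$.

We now choose sets $C_1\supseteq\dots\supseteq C_{N+1}$, each of the form $Y\cap W_j(x)$ and hence of positive measure. Start with $C_1=Y\cap W_1(x)$. Suppose that $C_u$ has been chosen, with $u\le N$. Since each $z_t$ lies in $B_x$, we can choose $f_{t,u}\in D$ with $f_{t,u}(x)=1-b$, so close to $z_t$ that the set
$$E_u=\{y:f_{t,u}(y)\ne z_t(y)\text{ for some }t\}$$
has measure less than $\mu(C_u)/N$ and less than every $\mu(X_{i,s})/N$. Put $C_{u+1}=C_u\cap W_j(x)$, where $j$ is so large that all the $f_{t,u}$ just chosen are among $g_1,\dots,g_j$.

For $w\in[N+1]$, let $C'_w=C_w\setminus\bigcup_{u\ge w}E_u$. This set has positive measure, because $\mu(E_u)<\mu(C_w)/N$ for $u\ge w$. On $C'_w$ we have
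$$f_{t,u}=\begin{cases}b&\text{if }w\le u,\\ 1-b&\text{if }w>u.\end{cases}$$
The first case holds because $C'_w\subseteq Y\setminus E_u$, and the second because $C'_w\subseteq C_{u+1}$. Each set $X_{i,s}\setminus\bigcup_uE_u$ also has positive measure, and on it $f_{t,u}=z_t$. So the first $n$ rows survive.

If $b=1$, the family $(f_{t,u})$ is a thick $(n+1,N)$-riddle with last row $C'_1,\dots,C'_N$. If $b=0$, the family $(f_{t,N+1-u})$ is one, with last row $C'_{N+1},\dots,C'_2$. Since $N$ was arbitrary, $\gamma(Z)\ge n+1$. •

**Definition:** Consider a cover of a metric space by finitely many closed sets of diameter at most $\varepsilon$. It is a *$(k,\varepsilon,r)$-cover* if every set of diameter at most $r$ meets at most $k+1$ of its members. It is a *graded $(k,\varepsilon)$-cover* if its members are assigned levels $0,\dots,k$ so that members of the same level are disjoint. Disjoint compact sets are a positive distance apart. Hence, in a compact space, a graded $(k,\varepsilon)$-cover is a $(k,\varepsilon,r)$-cover for some $r>0$.

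**Lemma 3:** If $Z$ is compact and $\gamma(Z)\le k<\infty$, then $Z$ has a graded $(k,\varepsilon)$-cover for every $\varepsilon>0$.

*Proof:* We use induction on $k$. If $k=-1$, then $Z$ is empty. So let $k\ge0$, let $Z$ be nonempty, and choose $N$ such that $Z$ has no thick $(k+1,N)$-riddle.

A riddle in $D$ whose objects are all typical is thick. Hence $D$ shatters no set of $(k+1)N$ typical objects. Applying (S3) on the set of typical objects gives a finite set $F$ of them such that members of $D$ agreeing on $F$ are within $\varepsilon$.

For each coloring $\sigma$ of $F$, let $Z_\sigma$ be the closure of the set of members of $D$ that agree with $\sigma$. These sets cover $Z$ and have diameter at most $\varepsilon$. Any two of them intersect only within $B=\bigcup_{x\in F}B_x$.

The set $B$ is compact, and $\gamma(B)\le k-1$ by lemmas 1 and 2. By induction, it has a graded $(k-1,\varepsilon/2)$-cover. Replace each member by its closed $s$-neighborhood in $Z$, where $s\le\varepsilon/4$ is positive and small enough to keep members of the same level disjoint. These neighborhoods cover the open $s$-neighborhood $U$ of $B$. The sets $Z_\sigma\setminus U$ are closed and pairwise disjoint, and they cover the rest of $Z$. Assign them level $k$. •

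**Lemma 4:** For all $k$, $N$, and $\varepsilon>0$, there is an $r>0$ such that every problem with no $(k+1,N)$-riddle has a $(k,\varepsilon,r)$-cover.

*Proof:* Suppose otherwise. For each $l$, choose a problem $(H_l,\mu_l)$ with no $(k+1,N)$-riddle and no $(k,\varepsilon,1/l)$-cover. Each has VC dimension less than $(k+1)N$. By (S2), there are integers $p_1<p_2<\cdots$, independent of $l$, and sequences $g^l_1,g^l_2,\dots$ in $H_l$ whose first $p_j$ terms form a $1/j$-net. Repetitions are allowed.

Let $\nu_l$ be the distribution on $\{0,1\}^{\mathbb N}$ of $(g^l_1(x),g^l_2(x),\dots)$ when $x$ is drawn from $\mu_l$. Along a subsequence, the $\nu_l$ converge on all cylinder sets to a probability distribution $\nu$. Let $e_1,e_2,\dots$ be the coordinate functions, regarded as hypotheses under $\nu$, and let $Z$ be their closure.

We have $d(e_a,e_b)=\lim_l d(g^l_a,g^l_b)$. Hence $e_1,\dots,e_{p_j}$ form a $1/j$-net of $Z$, and $Z$ is compact. A thick $(k+1,N)$-riddle among the $e_a$ would be witnessed by finitely many cylinder sets of positive measure, and so would give a riddle in $H_l$ for large $l$. Thus $\gamma(Z)\le k$ by lemma 1. By lemma 3, $Z$ has a $(k,\varepsilon/2,s)$-cover $A_1,\dots,A_q$ for some $s>0$.

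Put $\alpha=\min(s,\varepsilon)/8$ and fix $j\ge1/\alpha$. Take $l\ge1/\alpha$ in the subsequence so large that, for $a,b\le p_j$, the distances $d(g^l_a,g^l_b)$ and $d(e_a,e_b)$ differ by at most $\alpha$. Let
$$A'_i=\{h\in H_l:\ d(h,g^l_a)\le\alpha\text{ for some }a\le p_j\text{ with }e_a\in A_i\}.$$
These closed sets cover $H_l$ and have diameter at most $\varepsilon/2+3\alpha\le\varepsilon$. If a set of diameter at most $1/l$ meets several of them, the corresponding $e_a$ are pairwise within $4\alpha\le s$. It therefore meets at most $k+1$ of them, contrary to the choice of $H_l$. •

**Lemma 5:** Suppose that a problem has finite $\rho$-nets for all $\rho>0$ and has a $(k,\varepsilon,r)$-cover with $0<r\le\varepsilon$. Let $p$ bound the size of some $r/14$-net. Then there are a question and a razor with the properties listed in proposition 3(a), where
$$m=O\!\left(\frac{\log(4p/\delta)}{(1-2\eta)^2r^2}\right).$$

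*Proof:* When $h$ is true, $f$ disagrees with a report with probability $\eta+(1-2\eta)d(f,h)$. Estimate $h$ by the member of a fixed finite $\rho/2$-net that disagrees with the fewest reports. If all the observed frequencies of disagreement are within $(1-2\eta)\rho/4$ of their expectations, the estimate is within $\rho$ of $h$. By Hoeffding's inequality, with $m$ observations this fails with probability at most $2\exp(-m(1-2\eta)^2\rho^2/8)$ times the size of the net.

Put $\rho_j=r/7^j$. Choose $m=m_1<m_2<\cdots$ so that the estimate $\hat h_j$ from the first $m_j$ observations is within $\rho_j$ of $h$, except with probability at most $\delta2^{-j}$. Call such an estimate *good*. Let $V_j$ be the closed ball of radius $2\rho_j$ about $\hat h_j$.

List the cover as $A_1,\dots,A_q$. The answers are the nonempty sets $Q_i=A_i\setminus(A_1\cup\dots\cup A_{i-1})$. From observation $m_j$ until just before observation $m_{j+1}$, the razor conjectures $Q_i$ for the least $i$ such that $A_i$ meets $V_j$.

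With probability one, all but finitely many estimates are good. Then the sets $V_j$ eventually contain $h$, and their diameters tend to zero. The sets listed before the first one containing $h$ are closed and omit $h$, so they eventually miss $V_j$. Hence the razor is reliable.

With probability at least $1-\delta$, every estimate is good. Then $V_{j+1}$ lies within $3\rho_{j+1}\le\rho_j$ of $h$, so $V_{j+1}\subseteq V_j$, and the conjectured index never decreases. Furthermore, for every conjectured index $i$, the set $A_i$ meets the ball of radius $3r/7$ about $h$. There are at most $k+1$ such indices, and all members of the corresponding answers are within $\varepsilon+r\le2\varepsilon$ of $h$. •

The converse uses a probabilistic form of the forcing argument familiar from Kelly (2004).

**Lemma 6:** A compact problem has mind change number at most $k$ if and only if it has a graded $(k,\varepsilon)$-cover for every $\varepsilon>0$.

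*Proof:* The "if" direction follows from lemma 5. For the other direction, take a question of precision $\varepsilon/3$ and a reliable method that makes at most $k$ mind changes with probability at least $1/2$. Write $a(h)$ for the answer containing $h$. Put $S_0=H$, and let $S_{j+1}$ consist of those $h$ that are limits of members of $S_j$ whose answer differs from $a(h)$.

Suppose that some $h_0$ lies in $S_{k+1}$, and put $\beta=1/(4k+8)$. Given $h_i\in S_{k+1-i}$, reliability provides a time $n_i$, later than those already chosen, at which the method conjectures $a(h_i)$ with probability greater than $1-\beta$ under $h_i$. If $i\le k$, choose $h_{i+1}\in S_{k-i}$ with a different answer and with $n_i\,d(h_i,h_{i+1})<\beta$.

Passing from $h_i$ to $h_{i+1}$ changes the probability of any event up to time $n_i$ by less than $\beta$. By induction, under $h_i$ the conjectures at times $n_0,\dots,n_i$ are $a(h_0),\dots,a(h_i)$ with probability greater than $1-(2i+1)\beta$. So under $h_{k+1}$ there are at least $k+1$ mind changes with probability greater than $1/2$. This contradiction shows that $S_{k+1}$ is empty.

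Each $h$ therefore lies in $S_j\setminus S_{j+1}$ for some $j=j(h)\le k$. Choose $\rho(h)\in(0,\varepsilon/3]$ so that every member of $S_{j(h)}$ within $2\rho(h)$ of $h$ has answer $a(h)$. By compactness, finitely many of the closed balls with center $h$ and radius $\rho(h)$ cover $H$. Unite those balls whose centers have the same $j$ and the same answer, and give the union level $j$. Each union has diameter at most $\varepsilon$. If two balls of the same level meet, their centers are within twice the larger radius, and so have the same answer. Hence distinct unions of the same level are disjoint. •

**Proof of propositions 2(a) and 3(a):** Proposition 2(a) is trivial if $\mathrm G(H)$ is infinite. If $\mathrm G(H)=k$ is finite, choose $N$ such that $H$ has no $(k+1,N)$-riddle. Lemma 4 supplies a $(k,\varepsilon,r)$-cover, with $r$ independent of $\mu$, and we may take $r\le\min(\varepsilon,1)$. By (S2), the sizes of nets are also bounded independently of $\mu$. Lemma 5 now gives 3(a), which implies 2(a). •

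**Proof of proposition 1:** No two objects in the same row of $R_k$ are shattered. Hence $\mathrm{mc}\le\mathrm G\le\mathrm{VC}\le k$, and it remains to show that $\mathrm{mc}\ge k$.

As a metric space, $R_k$ is the cube $[0,1]^k$ with distance $\sum_i|\theta_i-\theta'_i|/k$. If its mind change number were at most $k-1$, lemma 6 would give a finite closed cover by sets of diameter less than $1/k$, with no point in more than $k$ of them. This contradicts (S4). •

**Proof of proposition 2(b):** If $H'\preceq H$, then $\mathrm{mc}(H',\mu')\le\mathrm G(H')\le\mathrm G(H)$.

Conversely, suppose that $\mathrm G(H)\ge k\ge1$. Given finitely many objects of $R_k$, number those in each row in increasing order, starting from 2. On these objects, every hypothesis of $R_k$ agrees with a member of a $(k,N)$-riddle, provided that $N$ is large. So $R_k\preceq H$, and proposition 1 applies. •

**Proof of proposition 3(b):** For the upper bound, apply 3(a) with $\varepsilon/2$. Fix one member of each answer, and output the chosen member of the answer conjectured at time $m$.

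For the lower bound, suppose that $\mathrm G(H)\ge k\ge1$ but that lists of size $k$ suffice. Put $\varepsilon=1/(5k)$ and $\delta=1/(2k+2)$, and let $m\ge1$ be a corresponding sample size. Take a $(k,N)$-riddle in $H$ with $N>2km$. Let $\mu$ choose the pair $(i,s)$ uniformly and return $x_{i,s}$. Then
$$d(h_t,h_u)=\frac1{kN}\sum_i|t_i-u_i|.$$

Label each $t\in[N]^k$ with an entry on the list of $h_t$ that is output with probability at least $(1-\delta)/k$ under $h_t$. Hypotheses with the same label are within $2\varepsilon<(N-1)/(kN)$. Hence no label occurs on two opposite faces of $[N]^k$.

Replace each $t$ by the closed unit cube centered at $t$, and unite the cubes with the same label. By (S4), there are $k+1$ differently labeled indices whose cubes share a point. Their hypotheses are pairwise within $1/N$. Under any one of these hypotheses, each of the $k+1$ labels is therefore output with probability at least
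$$\frac{1-\delta}{k}-\frac mN>\frac{1-\delta}{k}-\frac1{2k}=\delta.$$
One of these labels is missing from that hypothesis's list, which is a contradiction. •

**Proof of proposition 4:** Let $\varepsilon\le1$, and take an $\varepsilon/4$-net $f_1,\dots,f_p$ with $p\le P(\varepsilon/4)$. Choose radii $\lambda_i$ independently and uniformly from $[\varepsilon/4,\varepsilon/2]$. Assign each hypothesis to the first closed ball, with center $f_i$ and radius $\lambda_i$, that contains it. Let $A_i$ be the closure of the set of hypotheses assigned to ball $i$.

Fix an $r$-net of size at most $P(r)$. Say that $i$ is *critical* for a member $g$ of this net if $|d(g,f_i)-\lambda_i|\le3r$. This happens with probability at most $24r/\varepsilon$. So the probability that some $g$ has $v+1$ critical indices is at most
$$P(r)\,(24pr/\varepsilon)^{v+1}.$$
This is less than one when $r=c\,\varepsilon^{(v+1)^2}$, for a sufficiently small $c>0$ depending only on $v$. Fix radii for which no $g$ has more than $v$ critical indices.

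A set of diameter at most $r$ lies within $2r$ of some $g$. If it meets $A_i$, then some hypothesis within $3r$ of $g$ was assigned to ball $i$. A ball with a noncritical index contains either all or none of the hypotheses within $3r$ of $g$. Among such balls, only the first that contains them can be assigned any of them. So the set meets at most $v+1$ of the $A_i$. Thus the $A_i$ form a $(v,\varepsilon,r)$-cover, and lemma 5 gives the result. •

**Proof of proposition 5(a):** A translation of a compact problem is uniformly continuous in both directions. It therefore preserves the existence of graded $(k,\varepsilon)$-covers for all $\varepsilon$, and by lemma 6 it preserves the mind change number. The bound on VC dimension follows from proposition 2(a). •

**Proof of proposition 5(b):** We may assume that $k$ is finite. For each $i=0,\dots,k$, we construct an increasing sequence of finite rooted trees $T^n_i$, whose edges are real intervals, and continuous maps $\varphi^n_i:H\to T^n_i$. Begin with unit segments and constant maps.

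At stage $n$ we are given a tolerance $\tau_n\in(0,2^{-n}]$. Choose $\varepsilon\le1/n$ so small that each $\varphi^{n-1}_i$ varies by at most $\tau_n/2$ on sets of diameter at most $3\varepsilon$. Take a graded $(k,\varepsilon)$-cover from lemma 6. Choose $s\in(0,\varepsilon]$ so that the closed $s$-neighborhoods of members of the same level are disjoint.

For each nonempty member $A$ of level $i$, attach a new edge to $T^{n-1}_i$ at some point of $\varphi^{n-1}_i(A)$, and call its free end $q_A$. Give the new edges total length at most $\tau_n/2$. If $d(h,A)\le s$, define $\varphi^n_i(h)$ by moving the fraction $1-d(h,A)/s$ of the way along the path from $\varphi^{n-1}_i(h)$ to $q_A$. Elsewhere, leave the map unchanged. Then $\varphi^n_i$ is continuous, is within $\tau_n$ of $\varphi^{n-1}_i$, and takes the value $q_A$ exactly on $A$.

Consequently, any two hypotheses at distance at least $2/n$ have different images under some $\varphi^n_i$. By compactness, there is a $\beta_n>0$ such that, for every such pair, the images are at least $\beta_n$ apart for some $i$. Choose all later tolerances so that $\sum_{l>n}\tau_l<\beta_n/3$.

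Let $X'$ be the disjoint union of the $k+1$ trees $\bigcup_nT^n_i$. Their total length $\Lambda$ is finite. Let $\mu'$ be length divided by $\Lambda$. For $h\in H$, let $h^n$ assign 1 to just those points that lie on the path from the root of some tree $i$ to $\varphi^n_i(h)$. The symmetric difference of two paths from a root has length equal to the distance between their ends. Hence
$$d(f^n,h^n)=\frac1\Lambda\sum_i\operatorname{dist}\big(\varphi^n_i(f),\varphi^n_i(h)\big),\qquad d(h^{n-1},h^n)\le\frac{(k+1)\tau_n}{\Lambda}.$$

The second bound is summable. So $h^n$ converges almost everywhere to $h'=\liminf_nh^n$, and it converges in distance uniformly in $h$. The map $h\mapsto h'$ is therefore continuous. It is one-to-one by the choice of tolerances. Since $H$ is compact, it is a translation onto its image $H'$.

Finally, consider two points $y$ and $y'$ of the same tree. If $y$ lies on the path from the root to $y'$, then $h'(y')\le h'(y)$ for every $h$. If neither lies on the path to the other, then no $h'$ assigns 1 to both. A shattered set thus contains at most one point from each tree, and $\mathrm{VC}(H')\le k+1$. •
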